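# Faster convergence rates for an adaptive gradient method with two dimensional quadratic termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method of Li and Huang uses a threshold $\tau$ to switch between the long Barzilai–Borwein (BB) stepsize and a short stepsize with two dimensional quadratic termination. Its known $R$-linear rate on strictly convex quadratics is $1-1/\kappa$, where $\kappa=\lambda_n/\lambda_1$. We improve this rate without changing the method. For $\tau\le1/2$ the exact worst-case rate is $(\kappa-1)/(\kappa+1)$, which is also the sharp rate of the BB method. For $\tau>1/2$ and large $\kappa$, the rate is at most $(\kappa-\omega)/(\kappa+\omega)$, where $\omega=1/(1-\sqrt{1-\tau})$ can be arbitrarily close to $2+\sqrt2$. For such $\tau$ the rate also has a bound below one that does not involve $\lambda_1$. We further give an explicit iteration bound which is linear in $\lambda_n/\lambda_2$ up to logarithms and only logarithmic in $\kappa$, and show that its dependence on $\kappa$ is optimal. The upper bounds hold for every starting point, with constants independent of the dimension.

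## 1 Introduction

A gradient method generates the iterates
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),$$
and is specified by its stepsizes $\alpha_k$. We consider the quadratic $f(x)=\frac12(x-x_*)^TA(x-x_*)$, where $A$ is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_n$, $n\ge2$. With $\kappa=\lambda_n/\lambda_1$, steepest descent and the best constant stepsize both have the worst-case rate $(\kappa-1)/(\kappa+1)$.

On this problem the stepsizes of Barzilai and Borwein [3] are
$$\alpha_k^{BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.$$
Convergence of the BB method is due to Raydan [13], and $R$-linear convergence to Dai and Liao [4]. Li and Sun [10] obtained the rate $1-1/\kappa$ and exhibited a trajectory with rate $(\kappa-1)/(\kappa+1)$. Recently, Yang and Yuan [14] proved that the latter is the exact worst-case rate of both BB rules and their weighted versions, for every matrix $A$. Results on generic behavior can be found in [6, 9].

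Yuan [16] introduced a stepsize that gives finite termination in two dimensions. Zhou, Gao and Dai [17] proposed choosing between a long and a short stepsize by comparing $\alpha_k^{BB2}/\alpha_k^{BB1}$ with a threshold $\tau$. These ideas are combined in [5, 7] and in the method of Li and Huang [11], recalled below as Algorithm 1. The main theorem of [11] gives the rate $1-1/\kappa$ for this method. It is derived from a condition called Property B, which cannot give more, because the constant stepsize $1/\lambda_n$ satisfies it. The results of [14] do not cover switching rules. We know of no earlier result showing that such a switch improves on the worst-case rate of the BB method.

In this paper we show that it does, and that the decisive value of the threshold is $1/2$. Theorem 1 bounds the rate of Algorithm 1 by $(\kappa-1)/(\kappa+1)$ and determines when equality holds, which includes all $\tau\le1/2$. Our main result, Theorem 2, states that for $\tau>1/2$ the rate is at most
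$$\max\left\{\theta_\tau,\ \frac{\lambda_n-\bar\lambda}{\lambda_n+\bar\lambda}\right\},\qquad \bar\lambda=\max\left\{\frac{\lambda_1}{1-\sqrt{1-\tau}},\ \frac{\lambda_2}{2}\right\},$$
where $\theta_\tau<1$ depends only on $\tau$. Here the weight $\psi$ in the short stepsize is assumed nondecreasing, which includes the choice $\psi\equiv1$ implemented in [11].

For example, $\tau=0.51$ gives the rate $(3\kappa-10)/(3\kappa+10)\approx1-6.67/\kappa$ for every spectrum with large $\kappa$, against $1-1/\kappa$ in [11] and about $1-2/\kappa$ for BB. The gain is unbounded when $\lambda_1\ll\lambda_2$. Theorem 3 treats a cluster of small eigenvalues, and Theorems 4 and 5 give upper and lower bounds on the number of iterations. A logarithmic cost for spectral gaps was obtained earlier by Kelner et al. [8], with stepsize schedules built from the locations of the clusters. Algorithm 1 uses no such information.

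Several of our tools have precedents. Spectral measures go back to Akaike [1], and rates were expressed through the limiting distribution of the stepsizes in [12]. The endpoint inequality (8), and its use with empirical measures and weighted products of two gradient components, come from [14, 15]. The induction in Lemma 6 follows [2, 4]. What we add is a description of the stepsizes that the switch excludes, and its use together with a third point of the spectrum.

Section 2 studies the two stepsizes. Section 3 proves the new rates, and Section 4 treats the iteration complexity. Section 5 discusses the results and their limits.

## 2 The two stepsizes and their properties

Multiple eigenvalues play no role, so we take $A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$. Norms are Euclidean. We associate with a vector $g$ the measure $\sum_i(g^{(i)})^2\delta_{\lambda_i}$, and apply the following notation to vectors through their measures.

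Let $\psi$ be a positive continuous function. For a nonzero finite measure $\mu$ with compact support in $(0,\infty)$, put
$$m_j=\int\lambda^j\,d\mu,\qquad c_j=\int\lambda^j\psi^2\,d\mu,\qquad R(\mu)=\frac{m_1}{m_0},\qquad T(\mu)=\frac{m_1^2}{m_0m_2}.$$
Thus $\alpha_k^{BB1}=1/R(g_{k-1})$ and $\alpha_k^{BB2}/\alpha_k^{BB1}=T(g_{k-1})$. If $\mu$ is not a point mass, the short stepsize $\tilde\alpha(\mu)$ of [11] is the smaller root of $\phi_1\alpha^2-\phi_2\alpha+\phi_3=0$, where
$$\phi_1=c_1c_4-c_2c_3,\qquad\phi_2=c_0c_4-c_2^2,\qquad\phi_3=c_0c_3-c_1c_2.$$

**Algorithm 1** (Li and Huang [11]). Fix $\tau\in(0,1)$ and an integer $r\ge1$. Set $\alpha_0=1/R(g_0)$. At each $k\ge1$ for which $\alpha_k$ has not yet been assigned:

- if $T(g_{k-1})\ge\tau$, take the *long* step $\alpha_k=1/R(g_{k-1})$;
- otherwise, take the *short* steps $\alpha_k=\dots=\alpha_{k+r-1}=\tilde\alpha(g_{k-1})$.

We have $g_{k+1}=(I-\alpha_kA)g_k$, and we set $g_k=0$ after finite termination. For $k\ge1$, the stepsize $\alpha_k$ is computed from a gradient $g_{v(k)}$ with $k-r\le v(k)\le k-1$.

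Throughout, let $\eta=\sqrt{1/\tau-1}$. We will use Chebyshev's integral inequality in the form
$$R(w\mu)\ge R(\mu)\quad\text{if $w\ge0$ is nondecreasing and }w\mu\ne0. \tag{1}$$
In the next two lemmas, $\mu$ is supported in $[a,b]$ and $\mu'$ is its restriction to $(a,b]$. The first shows that mass at $a$ cannot make the short step long.

**Lemma 1.** *Suppose that $\mu$ is not a point mass, and let $\sigma=\psi^2\mu$. The polynomial $P(\lambda)=\lambda^2-(\phi_2/\phi_3)\lambda+\phi_1/\phi_3$ has roots $\hat u$ and $\tilde u=1/\tilde\alpha(\mu)$ with $a\le\hat u<R(\sigma)<\tilde u\le b$. The support of $\mu$ meets $[\hat u,\tilde u]$, and*
$$\int(\lambda-\tilde u)(\lambda-\hat u)^2(\lambda+\hat u)\,d\sigma=0. \tag{2}$$
*Moreover, $\tilde u\ge R(\psi^2\mu')$. If $\psi$ is nondecreasing, then $\tilde u\ge R(\mu')$.*

*Proof.* We have $2\phi_3=\iint(s-t)^2(s+t)\,d\sigma(s)\,d\sigma(t)>0$. Expansion verifies the identities $c_1\phi_2=c_0\phi_1+c_2\phi_3$ and $c_3\phi_2=c_2\phi_1+c_4\phi_3$, which were noted in [11]. They say that
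$$\int P\,d\sigma=\int\lambda^2P\,d\sigma=0.$$
Since $P$ is strictly convex, $P(R(\sigma))<0$. Hence $P$ has real roots $\hat u<R(\sigma)<\tilde u$. As $P$ cannot be positive on the whole support, the support meets $[\hat u,\tilde u]$.

The relation $\int P(\lambda)(\lambda^2-\tilde u^2)\,d\sigma=0$ expresses $\hat u$ as the mean of the positive measure $(\lambda-\tilde u)^2(\lambda+\tilde u)\sigma$. Thus $\hat u\in[a,b]$. The relation $\int P(\lambda)(\lambda^2-\hat u^2)\,d\sigma=0$ is (2), and it gives $\tilde u\in[a,b]$ in the same way. In particular, $\tilde\alpha(\mu)=1/\tilde u$.

Finally,
$$\int(\lambda-a)(\lambda-\tilde u)\,d\sigma=\int P\,d\sigma+(\hat u-a)\int(\lambda-\tilde u)\,d\sigma\le0.$$
So $\tilde u\ge R((\lambda-a)\psi^2\mu')$, and (1) gives the last two assertions. ∎

For long steps, the switching test bounds an eigenvalue residual. The second estimate below is a form of the classical Kato–Temple inequality.

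**Lemma 2.** *Let $T(\mu)\ge\tau$ and $\alpha=1/R(\mu)$. Then $|1-\alpha\lambda|\le\eta$ for some $\lambda$ in the support of $\mu$. If $\mu'\ne0$, then*
$$(1-\alpha a)(\alpha R(\mu')-1)\le\eta^2. \tag{3}$$

*Proof.* Normalize $m_0=1$. The first assertion follows from $\int(1-\alpha\lambda)^2d\mu=1/T(\mu)-1\le\eta^2$. Since $\int(\alpha\lambda-1)\,d\mu=0$, the same integral equals
$$\int\alpha(\lambda-a)(\alpha\lambda-1)\,d\mu=(1-\alpha a)\big(\alpha R((\lambda-a)\mu')-1\big).$$
Now (1) gives (3). ∎

For a nonempty compact set $S\subset(0,\infty)$, define the set of *admissible stepsizes*
$$E(S)=\{1/R(\mu):T(\mu)\ge\tau\}\cup\{\tilde\alpha(\mu):T(\mu)\le\tau\},$$
where $\mu$ ranges over the probability measures on $S$. Point masses have $T=1$, so $\tilde\alpha$ is weakly continuous on $\{T\le\tau\}$. Hence $E(S)$ is compact. By Lemma 1 it lies in $[1/\max S,1/\min S]$.

For $\tau>1/2$ we have $\eta<1$, and we set
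$$\omega=\frac1{1-\sqrt{1-\tau}},\qquad\chi=2\omega-1,\qquad\bar\eta=\max\{\eta,1/2\}.$$
Then $1<\omega<\chi<6$ and
$$\frac{4\chi}{(1+\chi)^2}=\tau,\qquad\frac{(\chi-1)^2}{4\chi}=\eta^2. \tag{4}$$
The next lemma keeps the reciprocal stepsizes out of the middle of a wide gap above a narrow cluster.

**Lemma 3.** *Let $\tau>1/2$, let $\psi$ be nondecreasing, and let $1\le p<\chi$. There is $Q=Q(\tau,p)$ with the following property. If $S\subset[\ell,p\ell]\cup[q,\infty)$ and $q\ge Q\ell$, then every $\alpha\in E(S)$ satisfies*
$$\alpha\ge\frac{1-\eta}{p\ell}\qquad\text{or}\qquad\alpha\le\frac{1+\bar\eta}{q}.$$

*Proof.* For long steps this follows from the first assertion of Lemma 2. For short steps, rescale so that $\ell=1$. By (4) we can choose $Q\ge2p$ with
$$\frac{4p}{(1+p)^2}>\tau\left(1+\frac{6p^3}{Q}\right)^2.$$
It suffices to prove that $T(\mu)\le\tau$ implies $\tilde u\ge2q/3$.

Suppose that $\tilde u<2q/3$. The support meets $[\hat u,\tilde u]$, so $\hat u\in[1,p]$ and $\mu([1,p])>0$. The integrand in (2) is at least $-2qp^3/3$ on $[1,p]$. For $\lambda\ge q$ it is at least $(\lambda/3)(3\lambda^3/8)\ge q^2\lambda^2/8$. Therefore
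$$\int_{[q,\infty)}\lambda^2\,d\sigma\le\frac{6p^3}{q}\,\sigma([1,p]).$$
Since $\psi$ is nondecreasing, the same inequality holds with $\mu$ in place of $\sigma$.

Thus $m_0$ and $m_2$ are at most $1+6p^3/q$ times the corresponding moments of $\mu|_{[1,p]}$, while $m_1$ is at least the first moment of this restriction. The Kantorovich inequality gives $T(\mu|_{[1,p]})\ge4p/(1+p)^2$. It follows that $T(\mu)>\tau$, a contradiction. ∎

## 3 New convergence rates

Fix $\tau$, $r$ and $\psi$. For a compact set $\Sigma\subset(0,\infty)$, let $\rho(\Sigma)$ be the infimum of all $\theta>0$ for which there is a constant $C$ such that Algorithm 1 satisfies
$$\|g_k\|\le C\theta^k\|g_0\|\qquad(k\ge0)$$
for every starting point and every matrix, of any size, with spectrum in $\Sigma$. In particular, $\limsup_k\|g_k\|^{1/k}\le\rho(\Sigma)$ on each such run.

We first reduce the estimation of $\rho(\Sigma)$ to a problem that involves neither the retard nor the order of the steps.

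**Lemma 4.** *If $\rho=\rho(\Sigma)>0$, there are a nonempty compact set $S\subset\Sigma$ and a probability measure $\nu$ on $E(S)$ such that*
$$U(\lambda):=\int\log|1-\alpha\lambda|\,d\nu(\alpha)\ge\log\rho\qquad\text{for all }\lambda\in S. \tag{5}$$

*Proof.* Choose $\theta_j\in[\rho/2,\rho)$ tending to $\rho$. For each $j\ge1$ there is a run on which $\|g_k\|>j\theta_j^k\|g_0\|$ for some $k$. Let $k_j$ be the first such index. On this run,
$$\|g_{k_j-i}\|\le\theta_j^{-i}\|g_{k_j}\|\qquad(0\le i\le k_j).$$
Each step increases the gradient norm by a factor of at most $\max\Sigma/\min\Sigma$, so $k_j\to\infty$.

By a diagonal argument, pass to a subsequence of the runs with the following properties. For each $i\ge0$, the measure of $g_{k_j-i}/\|g_{k_j}\|$ converges weakly to a measure $\mu_i$. For each $i\ge1$, the stepsize $\alpha_{k_j-i}$ converges to a number $\beta_i$, and its type (long or short) and retard are eventually constant. Then
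$$\mu_{i-1}=(1-\beta_i\lambda)^2\mu_i,\qquad\mu_0(\Sigma)=1,\qquad\mu_i(\Sigma)\le\rho^{-2i}. \tag{6}$$
In particular, no $\mu_i$ vanishes. Let $S$ be the closure of the union of their supports.

If the retard of the step converging to $\beta_i$ is $d$, continuity gives either $T(\mu_{i+d})\ge\tau$ and $\beta_i=1/R(\mu_{i+d})$, or $T(\mu_{i+d})\le\tau$ and $\beta_i=\tilde\alpha(\mu_{i+d})$. Hence $\beta_i\in E(S)$. Let $\nu$ be a weak limit point of $N^{-1}\sum_{l=1}^N\delta_{\beta_l}$.

Fix $i$, and let $\Pi_N(\lambda)=\prod_{l=i+1}^N(1-\beta_l\lambda)^2$. By (6), $\mu_i=\Pi_N\mu_N$ and
$$\mu_i\{\lambda:\Pi_N(\lambda)<N^{-2}\rho^{2N}\}\le N^{-2}.$$
The Borel–Cantelli lemma shows that, for $\mu_i$-almost every $\lambda$,
$$\liminf_{N\to\infty}\frac1N\sum_{l=i+1}^N\log|1-\beta_l\lambda|\ge\log\rho.$$
For such $\lambda$ and any $M>0$, weak convergence yields
$$\int\max\{\log|1-\alpha\lambda|,-M\}\,d\nu(\alpha)\ge\log\rho.$$
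The left side is continuous in $\lambda$. So the inequality holds on the support of every $\mu_i$, and hence on $S$. Letting $M\to\infty$ proves (5). ∎

In the rest of this section we may assume $\rho>0$. We take $S$ and $\nu$ from Lemma 4 and write $a=\min S$, $b=\max S$. We have $a<b$, since otherwise $E(S)=\{1/a\}$ and $U(a)=-\infty$.

Averaging (5) over finitely many points $s_i\in S$, with positive weights $w_i$ of sum one, gives
$$\rho\le\max_{\alpha\in E(S)}\prod_i|1-\alpha s_i|^{w_i}. \tag{7}$$
We combine this with the inequality of [14, Lemma 3]. For $0<m<b$, $w=m/(b+m)$ and $\alpha\in[1/b,1/m]$, the weighted arithmetic–geometric mean inequality gives
$$(1-\alpha m)^{1-w}(\alpha b-1)^w\le(1-w)(1-\alpha m)+w(\alpha b-1)=\frac{b-m}{b+m}, \tag{8}$$
with equality only at $\alpha=2/(b+m)$. Taking $m=a$, we obtain
$$\rho\le\frac{b-a}{b+a}\le e^{-2a/b}. \tag{9}$$

**Theorem 1.** *Let $\min\Sigma=\lambda_1<\lambda_n=\max\Sigma$. For all $\tau$, $r$ and $\psi$,*
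$$\rho(\Sigma)\le\frac{\kappa-1}{\kappa+1}.$$
*Equality holds if and only if $\tau\le\frac12+\frac{\kappa}{\kappa^2+1}$.*

*Proof.* The bound follows from (9). The vector $g=(1,0,\dots,0,1)^T$ has $R(g)=(\lambda_1+\lambda_n)/2$ and $T(g)=\frac12+\frac{\kappa}{\kappa^2+1}$. If $\tau\le T(g)$ and $g_0=g$, no short step is ever taken, and each step multiplies the moduli of both nonzero components by $(\kappa-1)/(\kappa+1)$. So equality holds.

Conversely, equality forces $a=\lambda_1$, $b=\lambda_n$, and equality in (8) with $m=a$ for $\nu$-almost every $\alpha$. Thus $\nu$ is concentrated at $2/(a+b)$, and (5) gives $S=\{a,b\}$. By Lemma 1, every admissible short step for this set equals $1/b$. Hence $2/(a+b)$ is an admissible long step. Its measure has equal masses at $a$ and $b$, so $\tau\le T(g)$. ∎

To improve on (9) by a definite amount, we first treat sets $S$ with a wide gap.

**Lemma 5.** *Let $\tau$, $\psi$, $p$ and $Q$ be as in Lemma 3. If $S\subset[\ell,p\ell]\cup[\Lambda,\bar b]$ with $Q\ell\le\Lambda\le\bar b$, then*
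$$\log\frac1\rho\ge\frac{(1-\bar\eta)^2}{7}\cdot\frac{\Lambda}{\bar b\,(1+\log(\Lambda/\ell))}.$$

*Proof.* Let $\Delta=\log(1/\rho)>0$. If $S$ lies in only one of the intervals, (9) gives $\Delta\ge1/3$ or $\Delta\ge2\Lambda/\bar b$, and either suffices.

Otherwise let $q=\min(S\cap[\Lambda,\bar b])$, and let $\pi$ be the $\nu$-mass of the set $\{\alpha\ge(1-\eta)/(p\ell)\}$. Since $\log(1-\alpha a)\le-\alpha a$, we have $-\Delta\le U(a)\le-\pi(1-\eta)/p$. Hence $\pi\le6\Delta/(1-\bar\eta)$.

On this set $|1-\alpha q|\le q/\ell$. For the other admissible steps, Lemma 3 gives
$$|1-\alpha q|\le\max\{\bar\eta,1-q/\bar b\}\le1-(1-\bar\eta)q/\bar b.$$
Consequently $-\Delta\le U(q)\le\pi\log(q/\ell)-(1-\pi)(1-\bar\eta)q/\bar b$, and
$$(1-\bar\eta)\frac q{\bar b}\le\Delta+\pi\Big(1+\log\frac q\ell\Big)\le\frac{7\Delta}{1-\bar\eta}\Big(1+\log\frac q\ell\Big).$$
The claim follows because $x/(1+\log x)$ is increasing for $x\ge1$. ∎

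We can now prove the main result. Its statement also allows $\lambda_2=\lambda_1$, in which case $\Sigma$ is the whole interval $[\lambda_1,\lambda_n]$.

**Theorem 2.** *For each $\tau\in(1/2,1)$ there is $\theta_\tau<1$, depending only on $\tau$, with the following property. For every $r\ge1$, every nondecreasing $\psi$, and $\Sigma=\{\lambda_1\}\cup[\lambda_2,\lambda_n]$,*
$$\rho(\Sigma)\le\max\left\{\theta_\tau,\ \frac{\lambda_n-\bar\lambda}{\lambda_n+\bar\lambda}\right\},\qquad\bar\lambda=\max\{\omega\lambda_1,\lambda_2/2\}. \tag{10}$$
*In particular, $\rho([\lambda_1,\lambda_n])\le(\kappa-\omega)/(\kappa+\omega)$ whenever $\kappa$ exceeds a constant depending only on $\tau$.*

*Proof.* We prove (10) separately for the two candidates for $\bar\lambda$, and take the largest of the resulting constants as $\theta_\tau$.

*Step 1: the bound with $\lambda_2/2$.* If $a\ge\lambda_2$, it follows from (9). Otherwise $a=\lambda_1$. Put $q=\min(S\setminus\{a\})\ge\lambda_2$ and $z=b/q$. By Lemma 1, admissible short steps are at most $1/q$. Together with (3), this gives
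$$(1-\alpha a)(\alpha q-1)\le\eta^2\qquad(\alpha\in E(S)). \tag{11}$$
(If $\mu'=0$, then $\alpha=1/a$ and the left side vanishes.) Applying (7) to $a$ and $q$ with equal weights yields
$$\rho^2\le\max\{\eta^2,1-1/z\}. \tag{12}$$

For large $z$ we also use the point $b$. Let $w=1/(z+1)$. By (7), $\rho^2$ is at most the maximum over $E(S)$ of
$$\Phi(\alpha)=(1-\alpha a)\,|1-\alpha q|^{1-w}(\alpha b-1)^w.$$
If $\alpha\le1/q$, then (8) gives $\Phi(\alpha)\le(z-1)/(z+1)$. If $\alpha>1/q$, then (11) gives $(1-\alpha a)(\alpha b-1)\le z\eta^2+z-1\le2z$, so
$$\Phi(\alpha)\le\eta^{2(1-w)}(2z)^w.$$
The right side tends to $\eta^2<1$ as $z\to\infty$. Hence there is $z_0(\tau)$ such that, for $z\ge z_0$,
$$\rho^2\le\frac{z-1}{z+1}\le\left(\frac{2z-1}{2z+1}\right)^2\le\left(\frac{\lambda_n-\lambda_2/2}{\lambda_n+\lambda_2/2}\right)^2.$$
For $z<z_0$, (12) bounds $\rho$ by a constant below one that depends only on $\tau$.

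*Step 2: the bound with $\omega\lambda_1$.* Rescale so that $a=1$. Then $b\le\kappa$. By (9), it suffices to find $B(\tau)$ such that
$$\rho\le\frac{b-\omega}{b+\omega}\qquad\text{whenever }b\ge B. \tag{13}$$

For $q>\omega$ put $t=(\omega-1)/(q-1)\in(0,1)$ and
$$F_q(\alpha)=|1-\alpha|^{1-t}|1-\alpha q|^t.$$
Since $1-t+tq=\omega$, we have $F_q(\alpha)\le1-\alpha\omega$ for $0\le\alpha\le1/q$. On $(1/q,1)$ the function $\log F_q$ is concave and has the critical point $\omega/q$. The maximum of $F_q$ on $[1/q,1]$ is therefore the number $H(q)$ given by
$$(q-1)\log H(q)=(q-\omega)\log(1-\omega/q)+(\omega-1)\log(\omega-1).$$
The right side decreases in $q$, since its derivative is $\log(1-\omega/q)+\omega/q<0$. At $q=\chi$ we have $t=1/2$, and (4) gives $H(\chi)=\eta<1$. We can thus fix $p\in(\omega,\chi)$ such that $H<1$ on $[p,\infty)$.

Next, fix $\Lambda\ge\max\{Q(\tau,p),3\omega\}$ with $(1-\bar\eta)^2\Lambda\ge21\omega(1+\log\Lambda)$, and let $H_0=\max_{[p,\Lambda]}H<1$. Finally, choose $B\ge\Lambda$ such that
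$$H_0^{1-w}b^w\le\frac{b-\omega}{b+\omega}\quad\text{for all }b\ge B,\qquad\text{where }w=\frac{\omega}{b+\omega}. \tag{14}$$
This is possible because the two sides tend to $H_0$ and $1$, respectively. All these constants depend only on $\tau$.

Let $b\ge B$. Suppose first that $S$ contains a point $q\in[p,\Lambda]$. Applying (7) to $1$, $q$ and $b$, we get
$$\rho\le\max_{1/b\le\alpha\le1}F_q(\alpha)^{1-w}(\alpha b-1)^w.$$
This expression is at most $(b-\omega)/(b+\omega)$, by (8) with $m=\omega$ when $\alpha\le1/q$, and by (14) when $\alpha\ge1/q$.

If $S$ contains no such point, then $S\subset[1,p]\cup[\Lambda,b]$. Lemma 5 and $b\ge3\omega$ give
$$\log\frac1\rho\ge\frac{3\omega}b\ge\frac{2\omega}{b-\omega}\ge\log\frac{b+\omega}{b-\omega}.$$
Thus (13) holds in both cases. ∎

Step 1 does not use the monotonicity of $\psi$. Applying Lemma 5 with $\ell=\lambda_1$ and $\bar b=\lambda_n$ gives a further consequence: a whole cluster of small eigenvalues costs only a logarithmic factor.

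**Theorem 3.** *Let $\tau>1/2$, let $\psi$ be nondecreasing, and let $1\le p<\chi$. If $Q(\tau,p)\lambda_1\le\Lambda\le\lambda_n$, then*
$$\rho\big([\lambda_1,p\lambda_1]\cup[\Lambda,\lambda_n]\big)\le\exp\left(-\frac{(1-\bar\eta)^2\Lambda}{7\lambda_n(1+\log(\Lambda/\lambda_1))}\right).$$

For instance, if $\tau=0.51$ and the spectrum lies in $[1,5]\cup[\kappa/2,\kappa]$, the rate is at most $1-c/\log\kappa$ for large $\kappa$, with an absolute constant $c>0$.

## 4 Iteration complexity

The constant $C$ in Section 3 comes from compactness, so it could conceal a strong dependence on $\lambda_1$. We now give a fully explicit estimate. In this section $\tau>1/2$ and $\psi$ is nondecreasing. Define
$$K=\frac{\lambda_n}{\lambda_2},\qquad\vartheta=\max\Big\{\frac1{2\tau},1-\frac1K\Big\},\qquad\gamma=\sqrt{\tau+\tfrac12},\qquad\zeta=\Big(1-\frac1\gamma\Big)^{-1/2},$$
$$L=\Big\lfloor\frac{\log K}{\log\gamma}\Big\rfloor+1,\qquad D=2\zeta(4K)^{r+1},\qquad\Gamma=(2\kappa)^{2r}D^L.$$
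Note that $1/2<\vartheta<1$ and $\|I-\alpha_kA\|\le\kappa$.

**Lemma 6.** *Let $\alpha_k$ be the stepsizes of a run. Let $z_j,\dots,z_N$ have zero first component and satisfy $z_{k+1}=t_k(I-\alpha_kA)z_k$ with $t_k\in[0,1]$. Suppose that*
$$t_k\big(\alpha_kR(z_{v(k)})-1\big)\le\eta^2 \tag{15}$$
*whenever $j+r\le k<N$ and $z_{v(k)}\ne0$. Then $\|z_k\|\le\Gamma\vartheta^{k-j}\|z_j\|$ for $j\le k\le N$.*

*Proof.* We may assume that no $z_k$ vanishes. If $k\ge j+r$, $s\ge1$ and $\lambda_2\le\lambda\le sR(z_{v(k)})$, then (15) gives
$$t_k|1-\alpha_k\lambda|\le\max\{1-1/K,\ s\eta^2+s-1\}=\max\{1-1/K,\ s/\tau-1\}. \tag{16}$$
With $s=K$, this shows that $\|z_{k+1}\|\le2K\|z_k\|$ for $k\ge j+r$. With $s=\gamma^2$, the right side of (16) equals $\vartheta$.

Put $Z_k=(2\kappa)^{2r}\vartheta^{k-j}\|z_j\|$, so that $\|z_k\|\le Z_k$ for $k\le j+2r$. Let $G_l(k)$ be the norm of the part of $z_k$ belonging to eigenvalues below $\gamma^l\lambda_2$. We prove $G_l(k)\le D^lZ_k$ by induction on $l$. The case $l=0$ is trivial, and the case $l=L$ is the assertion.

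Assume the bound for $l$. Let $y_k$ be the norm of the part of $z_k$ belonging to $[\gamma^l\lambda_2,\gamma^{l+1}\lambda_2)$, and let $k\ge j+2r$. If $\|z_{v(k)}\|\ge\zeta G_l(v(k))$, then $R(z_{v(k)})\ge\gamma^{l-1}\lambda_2$, and (16) gives $y_{k+1}\le\vartheta y_k$. Otherwise,
$$y_{k+1}\le(2K)^{r+1}\|z_{v(k)}\|\le(2K)^{r+1}\zeta D^lZ_{v(k)}\le\tfrac12D^{l+1}Z_{k+1}.$$
Induction on $k$ gives $y_k\le\frac12D^{l+1}Z_k$ for all $k$. Hence $G_{l+1}(k)\le G_l(k)+y_k\le D^{l+1}Z_k$. ∎

**Theorem 4.** *For every starting point and every $k\ge0$,*
$$\|g_k\|\le\frac{\Gamma^3}{1-\tau}\,\vartheta^{k/2}\|g_0\|.$$
*Consequently, for $0<\epsilon<1$, we have $\|g_k\|\le\epsilon\|g_0\|$ after*
$$O\Big(K\big(\log(1/\epsilon)+r\log(2\kappa)+r\log^2(2K)\big)\Big)$$
*iterations, where the implied constant depends only on $\tau$.*

*Proof.* Normalize $\|g_0\|=1$ and consider indices before termination. Let $\xi_k=|g_k^{(1)}|$, and let $h_k$ be $g_k$ with its first component replaced by zero. We bound $\xi_k\|h_k\|$, then $\|h_k\|$, and then $\xi_k$.

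Take $z_k=\xi_kh_k$ and $t_k=1-\alpha_k\lambda_1$. Lemmas 1 and 2, with $a=\lambda_1$, give (15). Therefore
$$\xi_k\|h_k\|\le\Gamma\vartheta^k. \tag{17}$$

Fix $k$. Let $i\le k$ be the last index with $\xi_i>\eta\|h_i\|$, or let $i=0$ if there is none. In both cases $\|h_i\|^2\le\Gamma\vartheta^i/\eta$, by (17) or by $\|h_0\|\le1$. For $i<l\le k$ we have
$$R(g_l)\ge\frac{R(h_l)}{1+\eta^2}=\tau R(h_l).$$
So a long step $\alpha$ computed from such a $g_l$ satisfies $\alpha R(h_l)-1\le\eta^2$. A short step does too, by Lemma 1. If $i<k$, Lemma 6 therefore applies to $h_{i+1},\dots,h_k$ with all $t_l=1$, and gives $\|h_k\|\le\Gamma\vartheta^{k-i-1}\kappa\|h_i\|$. Whether $i<k$ or $i=k$, we obtain
$$\|h_k\|\le2\kappa\eta^{-1/2}\Gamma^{3/2}\vartheta^{k/2}. \tag{18}$$

The theorem is trivial for $k\le1$, so let $k\ge2$ and $v=v(k-1)\ge k-r-1$. Since $\xi_k$ is nonincreasing, $\xi_k\le(1-\alpha_{k-1}\lambda_1)\|g_v\|$. If $\alpha_{k-1}$ is long, then
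$$1-\alpha_{k-1}\lambda_1=\frac{R(g_v)-\lambda_1}{R(g_v)}\le\kappa\frac{\|h_v\|^2}{\|g_v\|^2}.$$
If it is short, then
$$1-\tau<1-T(g_v)=\min_{s\in\mathbb R}\frac{\|Ag_v-sg_v\|^2}{\|Ag_v\|^2}\le\kappa^2\frac{\|h_v\|^2}{\|g_v\|^2},$$
where we took $s=\lambda_1$. In both cases $\xi_k\le\kappa\|h_v\|/\sqrt{1-\tau}$. With (18), this yields
$$\|g_k\|\le\xi_k+\|h_k\|\le4\kappa^22^{(r+1)/2}(1-\tau)^{-1/2}\eta^{-1/2}\Gamma^{3/2}\vartheta^{k/2}.$$
The stated estimate follows from $4\kappa^22^{(r+1)/2}\le\Gamma$ and $\eta^2\ge1-\tau$. Taking logarithms gives the iteration count. ∎

By contrast, the trajectory in the proof of Theorem 1 needs at least $\frac{\kappa-1}2\log(1/\epsilon)$ iterations. It exists for every matrix, both for the BB1 method and for Algorithm 1 with $\tau\le1/2$. Our last result shows that the term $K\log\kappa$ in Theorem 4 is necessary.

**Theorem 5.** *Let $\psi\equiv1$, and fix $\tau\in(1/2,1)$, $r\ge1$ and $K\ge3$. There is $\epsilon_0>0$ such that, for every sufficiently large $\kappa$, some four dimensional problem with $\lambda_4/\lambda_2=K$ and $\lambda_4/\lambda_1=\kappa$ has a run with $g_0\ne0$ and*
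$$\|g_k\|\ge\epsilon_0\|g_0\|\qquad\text{for }0\le k\le N:=\lfloor\tfrac14K\log\kappa\rfloor.$$

*Proof.* We prescribe stepsizes close to $2/(K+1)$, and use a fixed point argument to make them those of Algorithm 1. Take $\lambda_1=K/\kappa\le1/2$, $\lambda_2=1$ and $\lambda_4=K$. The eigenvalue $\lambda_3$ is chosen below. Put
$$u(y)=\frac{1+Ke^y}{1+e^y},\qquad W(\lambda)=(\lambda-\lambda_1)^2(\lambda+\lambda_1).$$
A step of size $1/u(y)$ multiplies $(g^{(4)}/g^{(2)})^2$ by $e^{-2y}$.

Since $e^{-3/K}<\frac{K-1}{K+1}<1$, there are $\delta>0$ and $\varrho<1$, depending only on $K$, with the following property. If $|y|\le\delta$ and $|\lambda_3-u(0)|\le K\delta$, then $1<\lambda_3<K$ and
$$e^{-3/K}\le\Big|1-\frac{\lambda_i}{u(y)}\Big|\le\varrho\quad(i=2,4),\qquad\Big|1-\frac{\lambda_3}{u(y)}\Big|\le\tfrac12e^{-3/K}. \tag{19}$$

*A linear recurrence.* Let $k_j=1+jr$, and let $J$ be the largest index with $k_J\le N$. For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_J)$ consider
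$$y_j=X_j+\varepsilon_j,\qquad X_{j+1}=X_j-2(r-1)y_j-2y_{j-1}\qquad(0\le j\le J). \tag{20}$$
This is an inhomogeneous recurrence for $(X_j,y_{j-1})$. Its characteristic polynomial $t^2+(2r-3)t+2$ has distinct roots, because its discriminant is odd.

In eigenvector coordinates, solve forward from a zero initial value for roots of modulus at most one, and backward from a zero final value for the others. This gives a real solution, linear in $\varepsilon$, with $|X_j|,|y_j|\le C_r\|\varepsilon\|_1$, where $C_r$ does not depend on $J$. We restrict $\varepsilon$ to the ball $\mathcal B=\{\|\varepsilon\|_1\le\delta/C_r\}$.

*The trial trajectory.* Set $u_j=u(y_j)$, and prescribe $\alpha_0=\alpha_1=1/u_{-1}$ and $\alpha_k=1/u_j$ for $k_j<k\le k_j+r$. For a small $s>0$, choose components $1$, $2$ and $4$ of $g_0$ so that
$$g_1^{(1)}=1,\qquad g_1^{(2)}=s,\qquad g_1^{(4)}=s\big(e^{X_0}W(1)/W(K)\big)^{1/2}.$$
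Complete the data by
$$g_0^{(3)}=s^{-2},\qquad\lambda_3=u_{-1}+s^4\sum_{i\ne3}(u_{-1}-\lambda_i)(g_0^{(i)})^2.$$
Below, implied constants depend only on $K$ and $r$.

By construction, $R(g_0)=u_{-1}$, $\lambda_3=u_{-1}+O(s^4)$ and $g_1^{(3)}=O(s^2)$. Also $|u_{-1}-u(0)|\le K\delta/4$. So, for small $s$, the estimates (19) apply, $T(g_0)\ge\tau$ and $\|g_0\|\le2s^{-2}$.

Write $s_k=|g_k^{(2)}|$. If $\kappa$ is so large that $N\lambda_1\le1/2$, then for $1\le k\le N$,
$$\tfrac12\le g_k^{(1)}\le1,\qquad s\kappa^{-3/4}\le s_k\le s\varrho^{k-1},\qquad g_k^{(3)}=O(s2^{-k}s_k). \tag{21}$$
At $k=k_j$, the recurrence (20) gives $W(K)(g_k^{(4)})^2=e^{X_j}W(1)s_k^2$.

*Agreement with Algorithm 1.* Let $k=k_j$ with $j\le J$. The moments of $g_k$ satisfy $m_0\ge1/4$, $m_1\le\lambda_1+O(s_k^2)$ and $m_2\ge s_k^2$. Hence
$$\sqrt{T(g_k)}\le2K\kappa^{-1/4}/s+O(s). \tag{22}$$
Lemma 1 gives $0\le\hat u-\lambda_1\le R(g_k)-\lambda_1=O(s_k^2)$. By (2), $\tilde u$ is the mean of the eigenvalues with weights $(\lambda_i-\hat u)^2(\lambda_i+\hat u)(g_k^{(i)})^2$. For $i=2,4$, these weights equal $W(\lambda_i)(g_k^{(i)})^2(1+O(s_k^2))$. For $i=1$ and $i=3$, they are $O(s_k^4)$ and $O(s^24^{-k}s_k^2)$, respectively. Therefore
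$$1/\tilde\alpha(g_{k_j})=u(X_j+\varepsilon_j'),\qquad\varepsilon_j'=O\big(s^2(\varrho^{2j}+4^{-j})\big).$$
In particular, $\|\varepsilon'\|_1=O(s^2)$ uniformly in $\kappa$.

Fix $s$ so small that $\varepsilon'\in\mathcal B$ and the last term of (22) is at most $1/2$. For all large $\kappa$, (22) then gives $T(g_{k_j})<\tau$. The map $\varepsilon\mapsto\varepsilon'$ is continuous, so Brouwer's theorem provides a fixed point in $\mathcal B$. At this point $\tilde\alpha(g_{k_j})=1/u_j$ for all $j\le J$, and the trial trajectory is a run of Algorithm 1. By (21), the assertion holds with $\epsilon_0=s^2/4$. ∎

## 5 Conclusions and discussions

The worst-case behavior of Algorithm 1 on ill-conditioned problems changes at $\tau=1/2$. For $\tau\le1/2$, which includes the values $0.1$ and $0.3$ used in the experiments of [11], its rate is exactly $(\kappa-1)/(\kappa+1)$. For $\tau>1/2$ and nondecreasing $\psi$, the rate is at most $(\kappa-\omega)/(\kappa+\omega)$ when $\kappa$ is large, and it stays away from one as $\lambda_1\to0$. With $\psi\equiv1$, fixed $\lambda_n/\lambda_2\ge3$ and a small fixed tolerance, the worst-case number of iterations falls from at least order $\kappa$ to exactly order $\log\kappa$.

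The choice of the short stepsize matters here. Suppose that $\alpha_k^{BB2}$ is used instead, with $\alpha_0=2/(\lambda_1+\lambda_n)$ and $g_0=(\sqrt\kappa,0,\dots,0,1)^T$. If $4\kappa/(1+\kappa)^2<\tau$, every later stepsize equals $\alpha_0$, and the rate is again $(\kappa-1)/(\kappa+1)$. Lemma 1, which extends two dimensional termination to an inequality valid in every dimension, excludes this behavior.

For $\tau>1/2$ we have not determined the exact asymptotic rate. Theorem 5 concerns a finite number of iterations, and it does not show that the constants $\omega$ and $1/2$ in (10) are optimal. Our results also do not decide which threshold performs best on typical problems.
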